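# A SHORT PROOF OF MULTIPLE ILLUMINATION PHASELESS SUPER-RESOLUTION VIA A CUBIC DUAL CERTIFICATE

Claude

*Autonomous unpublished manuscript*

## Abstract

In phaseless super-resolution, a sparse signal must be reconstructed from the magnitudes of a few low-frequency Fourier coefficients. Salehi, Jaganathan and Hassibi [1] showed that five masks and one semidefinite program suffice when the non-zero entries of the signal are well separated. Their proof combines a duality argument for matrix completion with the two-dimensional super-resolution theorem of Candès and Fernandez-Granda [2], which rests on lengthy kernel estimates. We give a short proof that uses neither. The signs of the signal are interpolated by a trigonometric polynomial of modulus less than 2, and an explicit cubic expression turns this polynomial into a dual certificate. No derivatives or numerical estimates are needed. The argument gives the separation constant $C=3$ for complex signals and every cutoff frequency.

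***Index Terms***— Super-resolution, phase retrieval, semidefinite relaxation, dual certificate, Fejér kernel.

## 1. Introduction

Optical detectors and antenna arrays see only a limited band of frequencies, and often record only intensities. Restoring the missing frequencies is *super-resolution*, and restoring the missing phases is *phase retrieval*. Jaganathan et al. [3] solved the two problems together by measuring the signal through three particular masks. Salehi, Jaganathan and Hassibi [1] extended this to a family of five masks indexed by two coprime integers, and Cho et al. [4] treated spikes off the grid.

The proofs in [1] and [4] leave their hardest step to [2], which constructs a *dual certificate*: a low-pass polynomial that equals the sign of the signal on its support and has modulus less than 1 elsewhere. That construction and its refinement in [5] interpolate with a kernel and its derivatives, so as to force a critical point at each spike. They then bound several derivatives of the kernel numerically, and examine the polynomial separately near the spikes and far from them.

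The contribution of this paper is a self-contained proof of the theorem of [1] that avoids this analysis. The map
$$z\mapsto \tfrac12\, z\,(3-|z|^2)$$
fixes every point of the unit circle and sends the disc of radius 2 into the unit disc. An interpolant that overshoots by less than a factor of 2 can therefore be repaired by tripling its degree. Such an interpolant follows from one inequality for the Fejér kernel. The map itself is the classical Newton–Schulz step [6], and it also underlies oblivious amplitude amplification [7]. We know of no earlier use of it for super-resolution certificates.

Section 2 states the theorem and Section 3 records two consequences. Section 4 proves the theorem from one lemma, which is proved in Section 6.

## 2. Main Result

Let $x\in\mathbb C^N$ have support $T=\{t_0,\dots,t_{k-1}\}$. For integers $m$ and $l$, put
$$f_m[n]=e^{i2\pi mn/N}\quad(0\le n\le N-1),\qquad y[m]=f_m^\star x,\qquad D^{(l)}=\operatorname{diag}(f_l).$$
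Thus $y$ is the $N$ point DFT of $x$. Given diagonal masks $D_0,\dots,D_4$, we observe
$$Z[m,r]=|f_m^\star D_rx|^2,\qquad m\in B:=\{-K,\dots,K\},\quad 0\le r\le4 .$$
The reconstruction solves the following program over Hermitian $N\times N$ matrices, where $\|X\|_1=\sum_{n,n'}|X[n,n']|$:
$$
\begin{aligned}
&\text{minimize}&&\|X\|_1\\
&\text{subject to}&&\operatorname{trace}(D_r^\star f_mf_m^\star D_rX)=Z[m,r]\quad(m\in B,\ 0\le r\le 4),\\
&&&X\succeq0 .
\end{aligned}\tag{1}
$$

### 2.1. Contribution

The next statement is Theorem 2.1 of [1], with the unspecified numerical constant $C$ of its first condition replaced by 3.

**Theorem 2.1.** *Assume the following.*

1. *$(t_j-t_{j'})\bmod N\ge 3N/K$ whenever $j\ne j'$.*
2. *$y[m]\neq0$ for all $m\in B$.*
3. *The masks are*
$$D_0=I,\quad D_1=I+D^{(l_1)},\quad D_2=I-iD^{(l_1)},\quad D_3=I+D^{(l_2)},\quad D_4=I-iD^{(l_2)}.$$
4. *The integers $l_1,l_2$ satisfy $\gcd(l_1,l_2)=1$ and $|l_1|+|l_2|\le2K$.*

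*Then $xx^\star$ is the only optimizer of (1). In particular, the measurements determine $x$ up to a global phase.*

Conditions 2 and 4 force $k\ge1$ and $K\ge1$. Beyond elementary linear algebra, the proof uses only Bézout's identity and Euler's formulas
$$\sum_{n\ge1}\frac1{n^2}=\frac{\pi^2}6,\qquad \sum_{n\in\mathbb Z}\frac1{(t+n)^2}=\frac{\pi^2}{\sin^2\pi t}\quad(t\notin\mathbb Z).\tag{2}$$

## 3. Applications

Nothing in this section is used in the proof.

### 3.1. Direction of Arrival Estimation with Small Arrays

In the array model of [1], there are $2K+1$ receivers, and an object at angle $\theta$ is a spike at $\frac12\sin\theta$ modulo 1. The two-dimensional theorem invoked there is proved in [2] with constant $2.38$ for real amplitudes and $K\ge512$. The complex case is asserted with an unspecified constant. Theorem 2.1 gives the explicit separation $3/K$ for on-grid objects with complex reflectivities, whatever the size of the array.

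### 3.2. Super-Resolution Off the Grid

Lemma 4.1 below holds for arbitrary points of the circle, and its conclusion is the sufficient condition for exact recovery in [2, Section 2.1]. Hence, for every $K\ge 1$, a complex spike train with separation at least $3/K$ is the unique measure of least total variation with its Fourier coefficients on $B$.

## 4. Proof of Theorem 2.1

The matrix $xx^\star$ is feasible for (1). Let $X$ be any feasible matrix, and put
$$H=X-xx^\star,\qquad L=\operatorname{span}\{f_m:m\in B\}.$$
We keep the two-step plan of [1]. The first step shows that
$$p^\star Hp'=0\qquad\text{for all }p,p'\in L,\tag{3}$$
and the second deduces that $\|X\|_1>\|xx^\star\|_1$ unless $H=0$.

**First step.** The constraints say that $v^\star Hv=0$ for every $v=D_r^\star f_m$ with $m\in B$. Suppose that $l\in\{l_1,l_2\}$ and $m,m-l\in B$. Since $(D^{(l)})^\star f_m=f_{m-l}$, these vectors include
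$$f_m,\qquad f_{m-l},\qquad f_m+f_{m-l},\qquad f_m+if_{m-l}.$$
Expanding $v^\star Hv$ for the last two shows that $f_m^\star Hf_{m-l}$ has zero real and imaginary parts. So $v^\star Hv=0$ on the whole span of $f_m$ and $f_{m-l}$.

By Condition 2 we may define $g_m=f_m/\overline{y[m]}$, so that $x^\star g_m=1$. The vector $v=g_m-g_{m-l}$ satisfies $x^\star v=0$, and hence $v^\star Xv=v^\star Hv=0$. Since $X\succeq0$, this gives $Xv=0$, and so $Hv=0$. Thus
$$Hg_m=Hg_{m-l}\qquad\text{whenever } l\in\{l_1,l_2\}\text{ and } m,\,m-l\in B.\tag{4}$$

Let $a\ge b$ be the numbers $|l_1|,|l_2|$, and write $1=\alpha a-\beta b$ with integers $\alpha,\beta\ge0$. For $-K\le m<K$, we can walk from $m$ to $m+1$ inside $B$ using $\alpha$ steps $+a$ and $\beta$ steps $-b$. Indeed, while both kinds of step remain, at least one of them stays in $B$, because $a+b\le2K$. Once only one kind remains, the walk moves monotonically to $m+1$.

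By (4), $Hg_m$ is therefore the same for all $m\in B$. Hence $g_{m}^\star Hg_{m'}=g_{m}^\star Hg_{m}=0$ for all $m,m'\in B$, which proves (3).

**Second step.** Call $s\in\mathbb C^k$ a *sign vector* if all its entries have modulus 1. By Condition 1, Lemma 4.1 below applies to the points $\tau_j=t_j/N$. Setting $p_s[n]=q(n/N)$, we obtain for each sign vector $s$ a vector $p_s\in L$ with
$$p_s[t_j]=s_j\quad(0\le j<k),\qquad |p_s[n]|<1\quad(n\notin T).$$
Take $s_j=x[t_j]/|x[t_j]|$ and $p=p_s$. Then $p^\star x=\|x\|_1$, so (3) gives
$$\|xx^\star\|_1=|p^\star x|^2=p^\star Xp\le\sum_{n,n'}|p[n]|\,|p[n']|\,|X[n,n']|\le\|X\|_1 .$$
Thus $xx^\star$ is optimal. If $X$ is also optimal, the last inequality is an equality, so $X$ vanishes outside $T\times T$. The same is then true of $H$. By (3), the $T\times T$ block $H_T$ satisfies
$$s^\star H_Ts'=p_s^\star Hp_{s'}=0$$
for all sign vectors $s,s'$. These span $\mathbb C^k$, so $H=0$. $\qquad\blacksquare$

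Here is the lemma just used. A *trigonometric polynomial of degree at most $K$* is a linear combination of the functions $e^{i2\pi mt}$, $|m|\le K$, on the circle $\mathbb R/\mathbb Z$.

**Lemma 4.1.** *Let $K,k\ge1$ be integers, and let $\tau_0,\dots,\tau_{k-1}\in\mathbb R/\mathbb Z$ have pairwise distances at least $3/K$. For every sign vector $s$ there is a trigonometric polynomial $q$ of degree at most $K$ such that $q(\tau_j)=s_j$ for all $j$, and $|q(t)|<1$ at every other point.*

The complete proof is in Section 6.

**Remark (sources).** The first step is a direct form of known arguments. Polarization with modulated masks appears in [8], and semidefinite rank-one completion on a connected graph in [9]. The vectors $g_m-g_{m-l}$ correspond, up to scaling, to the edge vectors in the appendix of [1]. The connectivity of $B$ is the fact behind the periodicity theorem of Fine and Wilf [10]. A reduction to one-dimensional super-resolution, for a different program, is used in [4].

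**Remark (constants).** For large $K$, the longer constructions give the conclusion of Lemma 4.1 at smaller separations: $2/K$ for $K\ge128$ [2, Proposition 2.1], and $1.26/K$ for $K\ge1000$ [5, Proposition 2.3]. The argument above uses Condition 1 only through that conclusion, so these constants carry over to Theorem 2.1 in those ranges. The short construction of Section 6 does not reach them.

## 5. References

[1] F. Salehi, K. Jaganathan and B. Hassibi, "Multiple illumination phaseless super-resolution (MIPS) with applications to phaseless DoA estimation and diffraction imaging," arXiv:1701.03515, 2017.

[2] E. J. Candès and C. Fernandez-Granda, "Towards a mathematical theory of super-resolution," *Comm. Pure Appl. Math.*, vol. 67, pp. 906–956, 2014.

[3] K. Jaganathan, J. Saunderson, M. Fazel, Y. C. Eldar and B. Hassibi, "Phaseless super-resolution using masks," *Proc. IEEE ICASSP*, pp. 4039–4043, 2016.

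[4] M. Cho, C. Thrampoulidis, W. Xu and B. Hassibi, "Phaseless super-resolution in the continuous domain," arXiv:1609.08522, 2016.

[5] C. Fernandez-Granda, "Super-resolution of point sources via convex programming," arXiv:1507.07034, 2015.

[6] N. J. Higham, *Functions of Matrices: Theory and Computation*, SIAM, 2008, Chapter 8.

[7] D. W. Berry, A. M. Childs, R. Cleve, R. Kothari and R. D. Somma, "Simulating Hamiltonian dynamics with a truncated Taylor series," *Phys. Rev. Lett.*, vol. 114, 090502, 2015.

[8] E. J. Candès, Y. C. Eldar, T. Strohmer and V. Voroninski, "Phase retrieval via matrix completion," *SIAM Review*, vol. 57, pp. 225–251, 2015.

[9] L. Demanet and V. Jugnon, "Convex recovery from interferometric measurements," arXiv:1307.6864, 2013.

[10] N. J. Fine and H. S. Wilf, "Uniqueness theorems for periodic functions," *Proc. Amer. Math. Soc.*, vol. 16, pp. 109–114, 1965.

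[11] J.-J. Fuchs, "Sparsity and uniqueness for some specific under-determined linear systems," *Proc. IEEE ICASSP*, 2005.

## 6. Proof of Lemma 4.1

We interpolate by solving a diagonally dominant system, as in [2] but without derivative conditions, and then apply the cubic. To make the final inequality strict we use a product of squared sines, the standard certificate for non-negative signals (see, e.g., [11]).

Let $M=\lceil K/3\rceil$. The points $\tau_j$ are at least $1/M$ apart, so $k\le M$. Also $3M-2\le K$.

**A kernel bound.** Write $\operatorname{sinc}u=\sin(\pi u)/(\pi u)$, with $\operatorname{sinc}0=1$. The Fejér kernel
$$\phi(t)=\Big|\frac1M\sum_{m=0}^{M-1}e^{i2\pi mt}\Big|^2=\frac{\sin^2\pi Mt}{M^2\sin^2\pi t}=\sum_{n\in\mathbb Z}\operatorname{sinc}^2\big(M(t+n)\big)$$
is non-negative, has degree $M-1$, and satisfies $\phi(0)=1$. The last equality follows from (2). We claim that
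$$\sum_{j}\phi(t-\tau_j)<\frac43\qquad\text{for all }t.\tag{5}$$

The left side is the sum of $\operatorname{sinc}^2u$ over the real numbers $u=M(t-\tau_j+n)$, which are at least 1 apart. The $\nu$th of them in $[1,\infty)$ is at least $\nu$, so it contributes less than $(\pi\nu)^{-2}$. The same holds symmetrically in $(-\infty,-1]$. By (2), these terms total less than $1/3$.

At most two of the numbers lie in $(-1,1)$, and a single one contributes at most 1. If there are two, they are $-\xi$ and $\eta$ with $0<1-\xi\le\eta<1$. Since $\operatorname{sinc}u=\operatorname{sinc}(u/2)\cos(\pi u/2)$, together they contribute at most
$$\cos^2\frac{\pi\xi}2+\cos^2\frac{\pi\eta}2\le\cos^2\frac{\pi\xi}2+\sin^2\frac{\pi\xi}2=1 .$$
This proves (5).

**An interpolant of modulus less than 2.** The matrix $A[j,j']=\phi(\tau_j-\tau_{j'})$ has non-negative entries and unit diagonal. By (5), $\|A-I\|_{\infty\to\infty}<1/3$. So $A$ is invertible, and $c=A^{-1}s$ satisfies $\|c\|_\infty\le(1-\frac13)^{-1}=\frac32$. The polynomial
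$$h(t)=\sum_jc_j\,\phi(t-\tau_j)$$
has degree at most $M-1$ and satisfies $h(\tau_j)=s_j$. By (5) again, $|h(t)|<\frac32\cdot\frac43=2$ for all $t$.

**The cubic.** Put $\varepsilon=2-\max_t|h(t)|>0$ and $w(t)=\prod_j\sin^2\pi(t-\tau_j)$. The polynomial $w$ has degree $k$, takes values in $[0,1]$, and vanishes exactly at the points $\tau_j$. Define
$$q=\tfrac12\,h\,\big(3-|h|^2-\varepsilon w\big).$$
Since $|h|^2=h\bar h$, this is a trigonometric polynomial, of degree at most
$$\max(3M-3,\;M-1+k)\le3M-2\le K.$$
At $\tau_j$ we have $|h|=1$ and $w=0$, so $q(\tau_j)=s_j$.

At any other point $0<w\le1$. Write $\rho=|h|\le 2-\varepsilon$ and $\sigma=\rho\,(3-\rho^2-\varepsilon w)$, so that $|q|=|\sigma|/2$. Then
$$
\begin{aligned}
2-\sigma&=(\rho-1)^2(\rho+2)+\varepsilon\rho w>0,\\
2+\sigma&=(\rho+1)^2(2-\rho)-\varepsilon\rho w\ \ge\ \varepsilon\big((\rho+1)^2-\rho\big)>0 .
\end{aligned}
$$
In the first line, the first term vanishes only at $\rho=1$, where the second is positive. Hence $|\sigma|<2$, that is, $|q|<1$. $\qquad\blacksquare$
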